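\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ok}{{\overline\kappa}}
\newcommand{\uk}{{\underline\kappa}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dk}{d_{\mathrm K}}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Lower bounds for two approximations of the minimum workload\\ in a L\'evy-driven queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Consider a stationary queue with non-monotone L\'evy input, and its minimum workload over an
exponential interval given that it does not empty. Ivanovs and Mandjes gave two descriptions of
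this law as the rate of the interval tends to zero. We determine how far each of them extends.

For a finite mean workload we prove a lower bound, with an optimal constant, on the total
variation distance to the residual life law of the workload. In this setting the limit equals the
residual life law exactly when the input is spectrally one-sided, or is a compound Poisson process
with exponential jumps minus an independent subordinator. This answers a question of those authors.

Without moment assumptions, we find to within a factor of two the upper limit of the distance to
the law of the input at the exponential time, conditioned to be positive. That distance vanishes
if and only if the residual busy period has a slowly varying truncated mean.
\end{abstract}

\section{Introduction}
This note is about the lowest level that a L\'evy-driven queue reaches while it remains busy.
The input is a L\'evy process $X_t$, $t\ge0$, with exponent $\psi(\xi)=\log\e e^{\ii\xi X_1}$ and
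L\'evy measure $\Pi$. It may jump in both directions. With $\underline X_t$ and $\overline X_t$
its running infimum and supremum, the {\it workload} and the {\it minimum workload} are
\[
Q_t=X_t+Q_0\vee(-\underline X_t),\qquad
\underline Q_t:=\inf_{u\le t}Q_u=(Q_0+\underline X_t)^+ .
\]
Three assumptions apply everywhere below: {\it $X_t\to-\infty$ a.s.; $-X$ is not a subordinator;
and $Q_0$ is independent of $X$ and has the stationary law}, which is the law of
$\overline X_\infty$. The second one only excludes a queue that is always empty.

Let $\tau$ be the first time at which the queue is empty (the {\it residual busy period}), and let
$e_q$ be an independent exponential variable of rate $q$. We compare three positive random
variables, with laws
\begin{gather*}
\p(L_q\in\cdot)=\p(\underline Q_{e_q}\in\cdot\mid\tau>e_q),\qquad
\p(B_q\in\cdot)=\p(X_{e_q}\in\cdot\mid X_{e_q}>0),\\
\p(R\in\D x)=\frac{\p(Q_0>x)}{\e Q_0}\,\D x .
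\end{gather*}
The last is the {\it residual life law} of $Q_0$, and it requires $\e Q_0<\infty$. We write $\dtv$
for the total variation distance between two laws (the largest difference of probabilities over
Borel sets) and $\dk$ for the Kolmogorov distance (the same over half-lines).

The transform of $\underline Q_{e_q}$ was found by D\k{e}bicki, Kosi\'nski and Mandjes \cite{DKM}
for spectrally one-sided input, and by Ivanovs and Mandjes \cite{IM} in general. The latter paper
has two results on $L_q$ as $q\downarrow0$. If $\e\tau<\infty$, then $L_q$ and $B_q$ have a common
weak limit $L_0$ \cite[Prop.\ 5]{IM}. If $X$ is spectrally one-sided, then by \cite[Prop.\ 6]{IM}
\begin{equation}\label{eq:res}
\lim_{q\downarrow0}\e e^{-\theta L_q}=\frac{1-\e e^{-\theta Q_0}}{\theta\,\e Q_0},\qquad\theta>0,
\end{equation}
which for $\e Q_0<\infty$ says that $L_0\eqd R$. Ivanovs and Mandjes doubted that \eqref{eq:res}
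is always true, and asked which processes satisfy it. We know of no earlier answer, and of no
extension of their first result to $\e\tau=\infty$.

We find the exact range of both results by bounding their errors from below. For the residual life
formula, assume that $\e Q_0<\infty$ and that $X$ has negative jumps. Outside a lattice case, in
which $\dtv(L_0,R)=1$, we prove that
\[
\dtv(L_0,R)\ge\delta\,\dk(L_0,e_\gamma).
\]
Here $\gamma>0$ and $\delta\in(0,1)$ are defined through the descending ladder exponent, and
$\delta$ measures the effect of the negative jumps. The constant is optimal for every value of
$\delta$. The bound shows that, for $\e Q_0<\infty$, formula \eqref{eq:res} extends to exactly one
two-sided class. For the comparison with $B_q$ we prove, with no moment assumption, that
\[
\tfrac12\,\overline s\le\limsup_{q\downarrow0}\dk(L_q,B_q)\le
\limsup_{q\downarrow0}\dtv(L_q,B_q)\le\overline s,
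\]
where $\overline s$ is an explicit index of the law of $\tau$. When $\e X_1$ is finite, the
condition $\e\tau<\infty$ means that the positive jumps have a finite second moment. We show that
the exact condition for the two laws to merge is then slow variation of the truncated second moment.

The first bound uses the idea of Stein's method for the exponential law, in the form based on
residual life laws due to Pek\"oz and R\"ollin \cite{PR}. Its equality case $L_0\eqd R$ leads to the
integrated Cauchy equation of Lau and Rao \cite{LR}; see Remark~\ref{rem:stein}. The second bound
starts from a Lindley equation that is closely related to the Poisson observation identities of
Albrecher and Ivanovs \cite{AI}.

Section~\ref{sec:prelim} collects the fluctuation theory that we need. Section~\ref{sec:res}
contains the first lower bound, the characterization of \eqref{eq:res}, and the examples showing
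optimality. Section~\ref{sec:size} gives a sharp inequality that survives when \eqref{eq:res}
fails. Section~\ref{sec:free} compares $L_q$ with $B_q$ and ends with two open questions.

\section{Preliminaries}\label{sec:prelim}
For the general facts in this section see \cite[Ch.\ III and VI]{bertoin} and
\cite[Ch.\ 6]{KYP}. We normalize the ladder exponents as in \cite{IM}:
\begin{equation}\label{eq:k}
\ok(q,\theta)=\exp\left(\int_0^\infty\int_{(0,\infty)}
\big(e^{-t}-e^{-qt-\theta|x|}\big)\,\p(X_t\in\D x)\frac{\D t}{t}\right),
\end{equation}
and $\uk$ is given by the same expression with $(-\infty,0]$ in place of $(0,\infty)$. Our
assumptions give $\ok(0,0)>0=\uk(0,0)$. By the Wiener--Hopf factorization, $X_{e_q}$ is
distributed as a sum of independent copies of $\overline X_{e_q}$ and $\underline X_{e_q}$, and
\begin{equation}\label{eq:WH}
\e e^{-\theta Q_0}=\frac{\ok(0,0)}{\ok(0,\theta)},\qquad
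\e e^{\theta\underline X_{e_q}}=\frac{\uk(q,0)}{\uk(q,\theta)},\qquad
q-\psi(\xi)=\ok(q,-\ii\xi)\,\uk(q,\ii\xi).
\end{equation}
The last identity holds for $q=0$ as well. From \cite[Sec.\ 3]{IM} we use that the events
$\{\tau>e_q\}$ and $\{\underline Q_{e_q}>0\}$ agree a.s., and that
\begin{equation}\label{eq:IM}
\e e^{-q\tau}=\frac{\ok(0,0)}{\ok(q,0)},\qquad
\e e^{-\theta Q_0}=\e e^{-\theta\underline Q_{e_q}}\;\e e^{-\theta\overline X_{e_q}} .
\end{equation}

For $q\ge0$ the function $\uk(q,\cdot)$ is the Laplace exponent of a non-constant subordinator,
killed at rate $k_q:=\uk(q,0)=q/\ok(q,0)$:
\begin{equation}\label{eq:bern}
\uk(q,\theta)=k_q+d\theta+\int_{(0,\infty)}(1-e^{-\theta y})\Lambda_q(\D y).
\end{equation}
Here $\Lambda_0=0$ if and only if $X$ has no negative jumps. Let $V_q$ be the potential measure of
this subordinator, so that $V_q$ has Laplace transform $1/\uk(q,\cdot)$. As $q\downarrow0$ the
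measures $V_q$ increase setwise to $V_0$. We put $V_q(x):=V_q([0,x))$, which is $0$ for $x\le0$.
On $(0,\infty)$ this function is positive, finite, non-decreasing and subadditive.

By \eqref{eq:WH} the law of $-\underline X_{e_q}$ is $k_qV_q$. Therefore
$\p(\tau>e_q)=k_q\,\e V_q(Q_0)$, and for Borel $A\subset(0,\infty)$ and $x\ge0$,
\begin{equation}\label{eq:L}
\p(L_q\in A)=\frac{\int\p(Q_0-y\in A)\,V_q(\D y)}{\e V_q(Q_0)},\qquad
\p(L_q>x)=\frac{\e V_q(Q_0-x)}{\e V_q(Q_0)} .
\end{equation}
Letting $q\downarrow0$ in $\p(\tau>e_q)/q$ gives $\e\tau=\e V_0(Q_0)/\ok(0,0)$. There are two cases.
\begin{itemize}
\item If $\e\tau<\infty$, then \eqref{eq:L} with $q=0$ defines $L_0$, and $\dtv(L_q,L_0)\to0$ by
monotone convergence. As $V_0(x)\le(1+x)V_0(1)$, this case applies whenever $\e Q_0<\infty$.
\item If $\e\tau=\infty$, then subadditivity gives $\p(L_q\le x)\le V_0(x)/\e V_q(Q_0)\to0$, so
$L_q\to\infty$ in probability.
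\end{itemize}

\section{Distance to the residual life law}\label{sec:res}
Unless stated otherwise, we assume in this section that $\e Q_0<\infty$. The argument is the same
for the limit law and for a positive rate, so we fix any $q\ge0$.

\subsection{A lower bound}
Write $\phi(\theta):=\uk(q,\theta)$ and $c:=\e Q_0/\e V_q(Q_0)$. Let $\nu$ be the measure on
$[0,\infty)$ with an atom $d$ at $0$ and density $n(y):=k_q+\Lambda_q(y,\infty)$ on $(0,\infty)$.
Its Laplace transform is $\phi(\theta)/\theta$, so $V_q*\nu$ is Lebesgue measure on $[0,\infty)$.

For a Borel function $f\ge0$ vanishing on $(-\infty,0]$, put $(\nu*f)(z):=\int f(z-y)\nu(\D y)$.
Then \eqref{eq:L} gives
\begin{equation}\label{eq:dual}
\e(\nu*f)(L_q)=\frac{\e\int_0^\infty f(Q_0-y)\,\D y}{\e V_q(Q_0)}=c\,\e f(R).
\end{equation}
The density $n$ vanishes identically exactly when $q=0$ and $X$ has no negative jumps. In that case
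\eqref{eq:dual} says that $L_0\eqd R$. In all other cases we consider the equation
\begin{equation}\label{eq:gamma}
\phi(\gamma)=c\gamma,\qquad\gamma>0,
\end{equation}
and attach to a solution the number
\begin{equation}\label{eq:delta}
\delta:=1-\frac{\gamma\phi'(\gamma)}{\phi(\gamma)}
=\frac1{\phi(\gamma)}\left(k_q+\int\big(1-(1+\gamma y)e^{-\gamma y}\big)\Lambda_q(\D y)\right)
\in(0,1).
\end{equation}

\begin{prop}\label{prop:lower}
Let $\e Q_0<\infty$ and $q\ge0$. If $q=0$, assume that $X$ has negative jumps. Then
\eqref{eq:gamma} has at most one solution. If it has none, then $q=0$, the law of $L_0$ is
concentrated on a lattice, and $\dtv(L_0,R)=1$. Otherwise
\begin{equation}\label{eq:lower}
\dtv(L_q,R)\ge\delta\,\dk(L_q,e_\gamma)\qquad\text{and}\qquad
\dtv(L_q,R)\ge\frac{\delta}{1+\delta}\,\dk(R,e_\gamma).
\end{equation}
\end{prop}

\begin{proof}
Taking $f=1_{(0,\infty)}$ in \eqref{eq:dual} shows that
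\begin{equation}\label{eq:c}
c=d+\int_0^\infty\p(L_q>y)\,n(y)\,\D y,\qquad\text{so that}\qquad d<c\le\nu[0,\infty).
\end{equation}
The function $\phi(\theta)/\theta$ decreases strictly and continuously from $\nu[0,\infty)$ to
$d$. Hence \eqref{eq:gamma} has exactly one solution, unless $c=\nu[0,\infty)$.

Suppose that $c=\nu[0,\infty)$. Then $\nu$ is finite, so $q=0$. Let $w>0$ be the supremum of the
support of $\Lambda_0$. By \eqref{eq:c} we have $L_0\ge w$ a.s. Thus $w<\infty$, and by
\eqref{eq:L} the open interval $(Q_0-w,Q_0)$ a.s.\ misses the support of $V_0$. That support is
closed under addition of $w$, because $w$ lies in the support of $\Lambda_0$. So a.s.\ each of its
points $y<Q_0$ satisfies $Q_0-y\in w\mathbb Z$. Hence $L_0\in w\mathbb Z$ a.s., whereas $R$ has a
density.

Now let $\gamma$ solve \eqref{eq:gamma}, and put $\Psi(\theta):=c\theta-\phi(\theta)$. We build a
test function from an auxiliary queue. Let $S$ be a driftless subordinator with L\'evy measure
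$e^{-\gamma y}\Lambda_q(\D y)$, and set
\[
Z_t:=S_t-(c-d)t,\qquad J:=\sup_{t\ge0}Z_t .
\]
Since $\Psi(\gamma)=0$, formula \eqref{eq:bern} gives
$\e e^{-\theta Z_t}=e^{t\Psi(\gamma+\theta)}$ for $\theta\ge-\gamma$. In particular
$\e Z_1=-\Psi'(\gamma)=-c\delta<0$. Also $e^{\gamma Z_t}$ is a supermartingale, because
$\Psi(0)=-k_q\le0$. The Pollaczek--Khinchine formula \cite[Ch.\ 4]{KYP} and the maximal inequality
give
\begin{equation}\label{eq:J}
\e e^{-\theta J}=\frac{c\delta\,\theta}{\Psi(\gamma+\theta)}\quad(\theta>0),\qquad
\p(J\ge z)\le e^{-\gamma z}\quad(z\in\R).
\end{equation}

Let $g(z):=e^{\gamma z}\,\p(J<z)$. This function vanishes on $(-\infty,0]$, and its Laplace
transform at $\theta>\gamma$ is $c\delta/\Psi(\theta)$. The transform of $g-c^{-1}\nu*g$ is
therefore
\[
\frac{c\delta}{\Psi(\theta)}\left(1-\frac{\phi(\theta)}{c\theta}\right)=\frac\delta\theta .
\]
Both $g$ and $\nu*g$ are finite and left-continuous, so $g-c^{-1}\nu*g=\delta1_{(0,\infty)}$ at
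every point of $\R$. For $x\ge0$ define
\begin{equation}\label{eq:f}
f_x(z):=e^{-\gamma x}g(z)-g(z-x)=e^{\gamma(z-x)}\,\p(z-x\le J<z).
\end{equation}
Then $f_x$ vanishes on $(-\infty,0]$, and $0\le f_x\le1$ by \eqref{eq:J}. Moreover,
\[
f_x(z)-c^{-1}(\nu*f_x)(z)=\delta\big(e^{-\gamma x}-1_{\{z>x\}}\big),\qquad z>0 .
\]
We put $z=L_q$, take expectations and use \eqref{eq:dual} to obtain
\begin{equation}\label{eq:stein}
\e f_x(L_q)-\e f_x(R)=\delta\big(e^{-\gamma x}-\p(L_q>x)\big).
\end{equation}
The left side is at most $\dtv(L_q,R)$ in absolute value. Taking the supremum over $x$ proves the
first inequality in \eqref{eq:lower}. The second follows from
$\dk(R,e_\gamma)\le\dtv(L_q,R)+\dk(L_q,e_\gamma)$.
\end{proof}

\begin{remark}
For $q=0$ the constant $\delta$ has a queueing interpretation. Start the queue from an exponential
workload of rate $\gamma$, and let $D$ be the overshoot of the unreflected process at its first
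passage below zero. This is the sudden unused capacity of \cite[Sec.\ 4.2]{IM}. The standard
formula for the overshoot of a subordinator over an exponential level gives
$\delta=1-\e e^{-\gamma D}$.
\end{remark}

\begin{remark}\label{rem:stein}
If $L_q\eqd R$, then \eqref{eq:dual} yields $c\,\p(R>x)=\int\p(R>x+y)\nu(\D y)$. The conclusion
that $R$ is exponential could then also be drawn from \cite{LR}. Formally taking $\nu$ to be
Lebesgue measure turns \eqref{eq:dual} into the identity used in \cite{PR}. Up to constants, $g$
is a scale function for $\Psi$, and $f_x$ is the associated potential density on a half-line
\cite[Ch.\ 8]{KYP}.
\end{remark}

\subsection{When the residual life formula holds}
The second inequality in \eqref{eq:lower} reduces the question of \cite{IM} to finding the inputs
for which $Q_0$ is exponential on $(0,\infty)$.

\begin{prop}\label{prop:char}
Let $\e Q_0<\infty$. Then \eqref{eq:res} holds if and only if at least one of the following is true:
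\begin{itemize}
\item[\rm(a)] $X$ has no negative jumps;
\item[\rm(b)] $X$ has no positive jumps;
\item[\rm(c)] $X$ is a compound Poisson process with exponentially distributed positive jumps,
minus an independent subordinator (possibly with drift).
\end{itemize}
For any given $q>0$, we have $L_q\eqd R$ if and only if {\rm(b)} or {\rm(c)} is true.

If instead $\e Q_0=\infty$, and the right side of \eqref{eq:res} is read as $0$, then
\eqref{eq:res} holds if and only if $\e\tau=\infty$.
\end{prop}

\begin{proof}
The last assertion is the dichotomy at the end of Section~\ref{sec:prelim}. So let
$\e Q_0<\infty$.

Case (a) with $q=0$ was settled after \eqref{eq:dual}. In case (b) the supremum of $X$ is
exponential. In case (c) it is, by lack of memory, a geometric sum of i.i.d.\ exponential
variables, as in the G/M/1 queue. In both cases
\begin{equation}\label{eq:exp}
\p(Q_0>x)=p_0e^{-\gamma x},\qquad x\ge0,
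\end{equation}
for some $p_0\in(0,1]$ and $\gamma>0$. Then \eqref{eq:L} shows that $L_q\eqd e_\gamma\eqd R$ for
all $q\ge0$.

Conversely, let $L_q\eqd R$, where either $q>0$, or $q=0$ and (a) fails.
Proposition~\ref{prop:lower} shows that $R$ is exponential, so \eqref{eq:exp} holds. We show that
$p_0=1$ implies (b) and that $p_0<1$ implies (c).

Let $p_0=1$, and let $O_x$ be the overshoot of $X$ at its first passage above $x>0$. By the strong
Markov property,
\[
e^{-\gamma(x+1)}=\p(\overline X_\infty>x+1)
=\e\big(e^{-\gamma(1-O_x)^+};\overline X_\infty>x\big).
\]
As $\p(\overline X_\infty>x)=e^{-\gamma x}$, this forces $O_x=0$ a.s.\ on
$\{\overline X_\infty>x\}$. If $\Pi(3x,\infty)>0$, then with positive probability $X$ makes a jump
larger than $3x$ while still in $(-x,x)$ and before having left it, and then $O_x>0$. Hence
$\Pi(0,\infty)=0$.

Let $p_0<1$, and put $\beta:=\gamma/(1-p_0)$ and $\phi_0:=\uk(0,\cdot)$. By \eqref{eq:exp} and
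\eqref{eq:WH}, $\ok(0,\theta)=C(\gamma+\theta)/(\beta+\theta)$ for some $C>0$. With $z=\ii\xi$, the
factorization becomes
\[
\frac{\psi(\xi)}C=-\frac{\gamma-z}{\beta-z}\,\phi_0(z)
=-\phi_0(z)-(\beta-\gamma)\frac{\phi_0(\beta)-\phi_0(z)}{\beta-z}
+(\beta-\gamma)\frac{\phi_0(\beta)}{\beta-z}.
\]
Here $1/(\beta-z)=\int_0^\infty e^{zx}e^{-\beta x}\D x$. By \eqref{eq:bern},
\[
\frac{\phi_0(\beta)-\phi_0(z)}{\beta-z}
=d+\int_0^\infty e^{-zy}\int_{(y,\infty)}e^{-\beta(u-y)}\Lambda_0(\D u)\,\D y,
\]
which is the Fourier transform of a finite measure on $(-\infty,0]$. Since $\psi(0)=0$, it follows
that
\[
\psi(\xi)=-Cd\,\ii\xi+\int(e^{\ii\xi x}-1)\,\Pi^*(\D x).
\]
The signed measure $\Pi^*$ integrates $1\wedge|x|$, has a finite negative part, and has density
$C(\beta-\gamma)\phi_0(\beta)e^{-\beta x}$ on $(0,\infty)$. Move the negative part to the left side
and use the uniqueness of the L\'evy--Khinchine representation. This shows that $\Pi=\Pi^*$, and
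that $X$ has bounded variation with drift $-Cd\le0$. So (c) holds.
\end{proof}

\subsection{Optimality of the constant}\label{sec:mg1}
Our examples come from the waiting times of an M/G/1 queue. Let $\rho\in(0,1)$, and let
$\sigma\ge0$ satisfy $\e\sigma=1$ and $\e\sigma^2<\infty$. Take for $X$ a compound Poisson process
whose jumps are distributed as $\sigma-e_\rho$, with the two terms independent. Let $H$ have
density $h(y):=\p(\sigma>y)$, and let $H^e$ have density $h^e(y):=\p(H>y)/\e H$. The
Pollaczek--Khinchine formula gives the law $F$ of $Q_0$:
\[
F=(1-\rho)\sum_{j\ge0}\rho^jh^{*j},\qquad\p(Q_0>0)=\rho,\qquad
\e Q_0=\frac{\rho\,\e H}{1-\rho}.
\]
Taking transforms shows that $Q_0$ given $Q_0>0$ has density $F*h$, and that $R$ has density
$F*h^e$.

The descending ladder heights are exponential of rate $\rho$. So $\uk(0,\theta)$ is proportional to
$\theta/(\theta+\rho)$, and $V_0(x)$ is proportional to $1+\rho x$ for $x>0$. For $q=0$, formulas
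\eqref{eq:gamma}, \eqref{eq:delta} and \eqref{eq:L} become
\begin{equation}\label{eq:mg1}
\gamma=\frac{\rho}{\e Q_0},\qquad\delta=\frac1{1+\e Q_0},\qquad
L_0\text{ has density }F*\big(\delta h+(1-\delta)h^e\big).
\end{equation}

\begin{prop}\label{prop:sharp}
Let $q=0$ and $\delta_0\in(0,1)$. Consider the compound Poisson inputs with $\e Q_0<\infty$,
$\delta=\delta_0$ and $L_0$ not exponential. Over these inputs,
\[
\inf\frac{\dtv(L_0,R)}{\dk(L_0,e_\gamma)}=\delta_0 .
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:lower} the infimum is at least $\delta_0$. For the converse we perturb
the M/M/1 queue, so that $L_0$ and $R$ differ mainly where $f_x$ is close to $0$ or to $1$.

Put $\rho_0:=1-\delta_0$ and $h_0(y):=e^{-y}$, and fix $x\ge2$. Let $\eta:=\eta_1-\eta_2$, where
$\eta_1$ and $\eta_2$ are smooth probability densities with compact supports in $(x-1/x,x)$ and
$(0,1)$ respectively. Define
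\[
a(y):=e^y\eta(y)-\rho_0\int_0^ye^u\eta(u)\,\D u,\qquad\text{so that}\qquad
ah_0=\eta-\rho_0\,h_0*\eta .
\]
The function $a$ is smooth, vanishes near $0$ and is constant for large $y$. Also $\int ah_0=0$.

For small $\varepsilon>0$ let $H$ have hazard rate $1+\varepsilon a$, and write
$\overline H(y):=\p(H>y)$, so that $\overline H(y)\le e^{-y/2}$. The density
$h=(1+\varepsilon a)\overline H$ satisfies
\[
h(0)=1,\qquad h'=\big(\varepsilon a'-(1+\varepsilon a)^2\big)\overline H<0 .
\]
It is therefore the tail of an admissible $\sigma$. We choose $\rho$ such that
$\e Q_0=1/\delta_0-1$. Then $\delta=\delta_0$ by \eqref{eq:mg1}.

Let $\varepsilon\downarrow0$. From $1=\int h=\e H+\varepsilon\int a\overline H$ and dominated
convergence we get $\e H=1+o(\varepsilon)$. Consequently $\rho\to\rho_0$ and $\gamma\to\delta_0$.
The law $F$ tends in total variation to $F_0:=\delta_0\sum_j\rho_0^jh_0^{*j}$, and
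\[
\frac{h-h^e}\varepsilon=\Big(a+\frac{1-1/\e H}\varepsilon\Big)\overline H
\longrightarrow ah_0\quad\text{in }L^1 .
\]
By \eqref{eq:mg1}, the densities of $L_0$ and $R$ differ by $\Delta:=\delta_0F*(h-h^e)$. The sum
in $F_0*(ah_0)$ telescopes to $\delta_0\eta$, so $\Delta/\varepsilon\to\delta_0^2\eta$ in $L^1$.
In particular $\dtv(L_0,R)\sim\varepsilon\delta_0^2$.

For $0<z\le x$, formulas \eqref{eq:J} and \eqref{eq:f} give
$e^{\gamma(z-x)}-e^{-\gamma x}\le f_x(z)\le e^{\gamma(z-x)}$. Hence
$\int f_x\eta\ge e^{-\gamma/x}-2e^{\gamma(1-x)}$. By \eqref{eq:stein} we have
$\delta_0\,\dk(L_0,e_\gamma)\ge\int f_x\Delta$. As $0\le f_x\le1$, we conclude that
\[
\liminf_{\varepsilon\downarrow0}\frac{\delta_0\,\dk(L_0,e_\gamma)}{\dtv(L_0,R)}
\ge e^{-\delta_0/x}-2e^{\delta_0(1-x)} .
\]
The right side tends to $1$ as $x\to\infty$.
\end{proof}

\section{Domination by the size-biased workload}\label{sec:size}
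The variable $R$ is distributed as an independent uniform fraction of the size-biased version of
$Q_0$. The size-biased law remains an upper bound for $L_q$ even when \eqref{eq:res} fails.

\begin{prop}\label{prop:size}
Let $\e Q_0<\infty$. For all $q\ge0$, $x\ge0$ and $p>0$,
\[
\p(L_q>x)\le\frac{\e(Q_0;Q_0>x)}{\e Q_0},\qquad\e L_q^p\le(p+1)\,\e R^p .
\]
The constant $p+1$ is optimal for every $p$ and $q$. In the other direction, for each $p$ the ratio
$\e L_0^p/\e R^p$ can be arbitrarily small, even when $Q_0$ has all moments.
\end{prop}

\begin{proof}
Write $V=V_q$. For $0<u\le x<v$, monotonicity and subadditivity give
\[
uV(v-x)\le uV(v-u)\le u\Big\lceil\frac{v-u}u\Big\rceil V(u)\le vV(u).
\]
Integrating both $u$ and $v$ against the law of $Q_0$ yields
\[
\e(Q_0;Q_0\le x)\,\e V(Q_0-x)\le\e(Q_0;Q_0>x)\,\e(V(Q_0);Q_0\le x).
\]
By monotonicity we also have
\[
\e(Q_0;Q_0>x)\,\e V(Q_0-x)\le\e(Q_0;Q_0>x)\,\e(V(Q_0);Q_0>x).
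\]
Adding these inequalities and using \eqref{eq:L} proves the tail bound. It implies that
$\e L_q^p\le\e Q_0^{p+1}/\e Q_0=(p+1)\e R^p$.

For optimality, let $X$ jump by $+1$ at rate $\rho<1$ and by $-1$ at rate $1$. Then $L_q\ge1$ and
$\p(Q_0\ge j)=\rho^j$ for $j=0,1,\dots$, so that $(p+1)\e R^p\to1$ as $\rho\downarrow0$.

For the last assertion, take the input of Section~\ref{sec:mg1} with $\sigma$ bounded, and let
$\rho\downarrow0$. Then $\delta\to1$ and all positive moments of $Q_0$ tend to $0$. By
\eqref{eq:mg1},
\[
\frac{\e L_0^p}{\e R^p}\longrightarrow\frac{\e H^p}{\e(H^e)^p}
=\frac{p+2}2\,\frac{\e\sigma^2\,\e\sigma^{p+1}}{\e\sigma^{p+2}} .
\]
Let $\sigma=N$ with probability $N^{-2}$, and $\sigma=N/(N+1)$ otherwise. The limit is then at most
$(p+2)(N^{-p}+N^{-1})$, which vanishes as $N\to\infty$.
\end{proof}

\section{Distance to the input conditioned to be positive}\label{sec:free}
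We now drop the assumption $\e Q_0<\infty$ and compare $L_q$ with $B_q$. When $\e\tau=\infty$ there
is no proper limit law, but one can still ask whether the distance between the two laws vanishes.
If it does in $\dk$, then they have the same weak limits under every common rescaling.

We use three standard facts on regular variation \cite[Sec.\ 1.5--1.7]{BGT}.
\begin{itemize}
\item[(R1)] Let $m\ne0$ be a measure on $[0,\infty)$ whose Laplace transform is finite on
$(0,\infty)$, and let $\beta\ge0$. Then $m[0,x]$ is regularly varying at $\infty$ with index
$\beta$ if and only if the transform is regularly varying at $0$ with index $-\beta$.
\item[(R2)] A positive function $G$ with a monotone derivative is regularly varying at $0$ with
index $\beta$ if and only if $\theta G'(\theta)/G(\theta)\to\beta$ as $\theta\downarrow0$.
\item[(R3)] If a continuous $G$ is regularly varying at $0$ with index $\beta>-1$, then
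$\int_0^\theta G$ is regularly varying at $0$ with index $\beta+1$.
\end{itemize}

\subsection{Bounds in terms of the residual busy period}
Both bounds depend on $X$ only through the law of $\tau$. For $q>0$ define
\[
\pi(q):=\p(\tau>e_q)=1-\e e^{-q\tau},\qquad
s(q):=1-\frac{q\pi'(q)}{\pi(q)},\qquad
\overline s:=\limsup_{q\downarrow0}s(q).
\]
Since $\pi$ is concave with $\pi(0+)=0$ and $\pi'>0$, we have $0\le s(q)<1$.

\begin{prop}\label{prop:free}
For every $q>0$,
\begin{equation}\label{eq:point}
\left|s(q)+\frac{q\pi''(q)}{2\pi'(q)}\right|\le\dk(L_q,B_q)\le\dtv(L_q,B_q)\le s(q).
\end{equation}
Moreover,
\begin{equation}\label{eq:limsup}
\tfrac12\,\overline s\le\limsup_{q\downarrow0}\dk(L_q,B_q)
\le\limsup_{q\downarrow0}\dtv(L_q,B_q)\le\overline s .
\end{equation}
Each of the two distances tends to $0$ as $q\downarrow0$ if and only if
$t\mapsto\e(\tau\wedge t)$ is slowly varying at infinity.
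\end{prop}

\begin{proof}
Put $b(q):=\p(X_{e_q}>0)$ and $r:=1-s=q\pi'/\pi$. Differentiating the logarithm of the first
identity in \eqref{eq:IM} and using \eqref{eq:k}, we find
\begin{equation}\label{eq:pib}
q\pi'=(1-\pi)\,b .
\end{equation}

Let $Y$ and $Y'$ be copies of $X_{e_q}$, independent of each other and of everything else. By
\eqref{eq:IM}, we may replace $Q_0$ in $\underline Q_{e_q}=(Q_0+\underline X_{e_q})^+$ by a sum of
independent copies of $\underline Q_{e_q}$ and $\overline X_{e_q}$. The Wiener--Hopf factorization
then gives the Lindley equation (compare \cite[Prop.\ 1]{AI})
\[
\underline Q_{e_q}\eqd(\underline Q_{e_q}+Y)^+ .
\]
Split the right side according to whether $\underline Q_{e_q}=0$, divide by $\pi$, and use
\eqref{eq:pib}. For Borel $A\subset(0,\infty)$ this gives
\[
\p(L_q\in A)=r\,\p(B_q\in A)+\p(L_q+Y\in A).
\]
Taking $A=(0,\infty)$ shows that
\begin{equation}\label{eq:sL}
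\p(L_q+Y>0)=s .
\end{equation}
Hence $\p(L_q\in A)-\p(B_q\in A)=\p(L_q+Y\in A)-s\,\p(B_q\in A)$ lies in $[-s,s]$. This is the
upper bound in \eqref{eq:point}.

For the lower bound we compute $\tilde s:=\p(B_q+Y>0)$. If $Y+Y'>0$, then at least one of the terms
is positive, so $\p(Y+Y'>0)=2b\tilde s-b^2$. On the other hand, differentiating
$b=\int_0^\infty qe^{-qt}\p(X_t>0)\,\D t$ gives
\[
qb'=b-\int_0^\infty q^2te^{-qt}\,\p(X_t>0)\,\D t=b-\p(Y+Y'>0).
\]
Thus $qb'/b=1-2\tilde s+b$. The logarithmic derivative of \eqref{eq:pib}, multiplied by $q$, reads
$1+q\pi''/\pi'=-b+qb'/b$. Therefore
\begin{equation}\label{eq:sB}
\tilde s=-\frac{q\pi''}{2\pi'} .
\end{equation}
Conditioning on $Y$ and using \eqref{eq:sL} shows that $|s-\tilde s|\le\dk(L_q,B_q)$. This completes
\eqref{eq:point}.

Only the first inequality in \eqref{eq:limsup} needs a further argument. It is trivial if the upper
limit of $\dk(L_q,B_q)$ is at least $1/2$. Otherwise take any $\lambda<1/2$ that exceeds this upper
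limit. For small $q$ we have $\tilde s\ge s-\lambda$, and \eqref{eq:sB} gives
\[
\frac{qr'}r=1+\frac{q\pi''}{\pi'}-r=s-2\tilde s\le2\lambda-s .
\]
So for large $u$ the function $y(u):=1/r(e^{-u})$ satisfies
\[
y'(u)\le y(u)\big(2\lambda-s(e^{-u})\big)=1-(1-2\lambda)\,y(u).
\]
It follows that $\limsup_{u\to\infty}y(u)\le1/(1-2\lambda)$, that is, $\overline s\le2\lambda$.
This proves \eqref{eq:limsup}.

Finally, by (R2), $\overline s=0$ if and only if $\pi(q)/q=\int_0^\infty e^{-qt}\p(\tau>t)\,\D t$
is slowly varying at $0$. By (R1) this is equivalent to slow variation of $\e(\tau\wedge t)$.
\end{proof}

\subsection{Input with a finite mean}
If $\e X_1$ is finite, the criterion can be read off from the positive jumps.

\begin{prop}\label{prop:mean}
Let $\e X_1=-\mu\in(-\infty,0)$. Then each of $\dk(L_q,B_q)$ and $\dtv(L_q,B_q)$ tends to $0$ as
$q\downarrow0$ if and only if
\begin{equation}\label{eq:normal}
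x\mapsto1+\int_{(1,x]}z^2\,\Pi(\D z)\quad\text{is slowly varying at infinity.}
\end{equation}
If $\Pi(x,\infty)$ is regularly varying at infinity with index $-\alpha$, where $\alpha\in(1,2)$,
then
\[
1-\frac\alpha2\le\liminf_{q\downarrow0}\dk(L_q,B_q)
\le\limsup_{q\downarrow0}\dtv(L_q,B_q)\le2-\alpha .
\]
\end{prop}

\begin{proof}
Let $T_x:=\inf\{t\ge0:\underline X_t\le-x\}$, so that $\pi(q)=\e(1-e^{-qT_{Q_0}})$. By the strong
law, $T_x/x\to1/\mu$ a.s.\ as $x\to\infty$. Also $\e T_x\sim x/\mu$. Here the lower bound is Fatou's
lemma. For the upper bound, $T_x$ is at most the corresponding passage time of the random walk
$X_1,X_2,\dots$, to which the elementary renewal theorem applies \cite[Ch.\ 3]{gut}. From
$\p(T_x>e_q)=k_qV_q(x)$ we get $V_0(x)=\ok(0,0)\,\e T_x$. Put $v:=\ok(0,0)/\mu$. Then for each
$\varepsilon\in(0,1)$ there is $C_\varepsilon$ with
\begin{equation}\label{eq:ren}
|V_0(x)-vx|\le\varepsilon vx+C_\varepsilon,\qquad x\ge0 .
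\end{equation}

We first relate $Q_0$ to $\Pi$, through the function
\[
K(\theta):=\int_{(1,\infty)}(e^{-\theta z}-1+\theta z)\,\Pi(\D z).
\]
Vigon's formula states that the L\'evy measure of $\ok(0,\cdot)$ has tail
$C\int V_0(z-x)\,\Pi(\D z)$ at $x>0$, for a constant $C>0$. See \cite{vigon},
\cite[Thm.\ 7.8]{KYP}, and \cite[Sec.\ XII.3]{feller} for the compound Poisson case. This tail is
integrable on $(0,1)$. So the drift of $\ok(0,\cdot)$ and the values $z\le1$ contribute $O(\theta)$,
and
\[
\ok(0,\theta)-\ok(0,0)=O(\theta)
+C\int_{(1,\infty)}\int_0^z\theta e^{-\theta x}V_0(z-x)\,\D x\,\Pi(\D z).
\]
Now $\int_0^z\theta e^{-\theta x}(z-x)\,\D x=(e^{-\theta z}-1+\theta z)/\theta$ and
$\int_{(1,\infty)}z\,\Pi(\D z)<\infty$. Hence \eqref{eq:ren} gives, for each fixed $\varepsilon$,
\[
\big|\ok(0,\theta)-\ok(0,0)-CvK(\theta)/\theta\big|
\le\varepsilon\,CvK(\theta)/\theta+O(\theta),\qquad\theta\downarrow0 .
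\]
Note that $K(\theta)/\theta^2\to\frac12\int_{(1,\infty)}z^2\,\Pi(\D z)$. If this limit is finite,
then $1-\e e^{-\theta Q_0}=O(\theta)$ by \eqref{eq:WH}. So $\e Q_0$ and $\e\tau$ are finite, both
distances vanish by Proposition~\ref{prop:free}, and \eqref{eq:normal} holds. From now on let the
limit be infinite. Then $\e Q_0=\infty$, and for a constant $C'>0$,
\begin{equation}\label{eq:QK}
1-\e e^{-\theta Q_0}\sim C'K(\theta)/\theta,\qquad\theta\downarrow0 .
\end{equation}

Next we relate $\pi$ to $Q_0$. For $x$ above some $x_\varepsilon$ we have
$\e T_x\le(1+\varepsilon)x/\mu$ and $\p(T_x\ge(1-\varepsilon)x/\mu)\ge1-\varepsilon$. For such $x$
and all $q>0$, concavity of $1-e^{-t}$ and Jensen's inequality give
\[
(1-\varepsilon)^2(1-e^{-qx/\mu})\le\e(1-e^{-qT_x})\le(1+\varepsilon)(1-e^{-qx/\mu}).
\]
For $x\le x_\varepsilon$ all three terms are $O(q)$, uniformly in $x$. This is negligible compared
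with $1-\e e^{-qQ_0/\mu}$, because $\e Q_0=\infty$. Integrating against the law of $Q_0$ and using
\eqref{eq:QK}, we obtain
\[
\pi(q)\sim1-\e e^{-qQ_0/\mu}\sim C'\mu\,K(q/\mu)/q,\qquad q\downarrow0 .
\]

By (R2), $\overline s=0$ if and only if $K$ is regularly varying at $0$ with index $2$. We have
$K(0)=K'(0)=0$, and both $K'$ and
$K''(\theta)=\int_{(1,\infty)}e^{-\theta z}z^2\,\Pi(\D z)$ are monotone. By (R2) and (R3), each
applied twice, $K$ has index $2$ if and only if $K''$ is slowly varying. By (R1) this is equivalent
to \eqref{eq:normal}. The first assertion now follows from \eqref{eq:limsup}.

If $\Pi(x,\infty)$ has index $-\alpha$, then by Karamata's theorem the function in
\eqref{eq:normal} has index $2-\alpha$. By (R1) and (R3), $K$ has index $\alpha$, so $\pi$ has index
$\alpha-1$. Applying (R2) to $\pi$ and then to $\pi'$ gives $s(q)\to2-\alpha$ and
$q\pi''(q)/\pi'(q)\to\alpha-2$. The second assertion follows from \eqref{eq:point}.
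\end{proof}

For example, let $\e X_1$ be finite and $\Pi(x,\infty)\sim x^{-2}$. Then $\e\tau=\infty$, and $L_q$
and $B_q$ still merge in total variation. They do not merge when $\Pi(x,\infty)\sim x^{-\alpha}$
with $\alpha\in(1,2)$, even if $X$ is spectrally positive.

\vspace{3mm}

Two constants above are not claimed to be optimal. One is the factor $1/2$ in \eqref{eq:limsup}. The
other is $\delta/(1+\delta)$ in the second inequality of \eqref{eq:lower}, which came from the
triangle inequality. We leave their best values open.

\end{document}
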